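# The Price of Mismeasurement in Reactive Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barth et al. showed that a defender who learns from past attacks can match the best fixed defense, provided each attack reveals the exact attack surfaces of its edges. We show that this proviso is essential. Suppose that surfaces are reported only to within a fixed factor $\kappa$, that the attacker's expenses are unobserved, and that a fully informed defender could make every attack cost at least $\lambda>1$ times its payoff. If $\lambda<\kappa$, then against every reactive defender there is a star with $m$ edges on which an attacker with constant starting capital stays solvent while earning $\exp(\exp(\Omega(m)))$. As in the original model, the attacker need not be rational. For surfaces within a constant factor of one another, this bound is tight, and it drops to a polynomial once $\lambda>\kappa$. If the defender also observes rewards, the threshold for graphs of depth $D$ becomes $\kappa D/(\kappa+D-1)$. We also find the optimal asymptotic competitive ratio against the informed minimax defender on every acyclic graph. Given only rewards and the order of the surfaces, the worst-case ratio is $\ln m\pm O(1)$.

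## 1 Introduction

A Chief Information Security Officer (CISO) who studies an intrusion can often reconstruct the route the intruder took. It is much harder to learn what the intrusion cost the intruder. Barth, Rubinstein, Sundararajan, Mitchell, Song and Bartlett [3] proved that a reactive defender can compete with the best fixed defense without knowing the attack graph or the attacker's rewards. Their defender does receive one kind of quantitative information: the exact *attack surface* of every attacked edge, which is the rate at which defensive spending converts into attacker cost. We ask how far this assumption can be weakened.

One might expect small errors to do little harm, especially against an attacker who must pay its own way. Indeed, if some fixed defense makes every attack lose money, a reactive defender can eventually bankrupt the attacker without measuring anything.

Our main result is that the damage done in the meantime can be doubly exponential in the size of the system. This happens for every fixed error factor $\kappa>1$, whenever the defender's budget exceeds the break-even budget by a factor less than $\kappa$. The graph is a star. The attacker rotates among lightly defended edges, accepting losses on individual attacks. Observing rewards lowers the necessary budget factor to $\kappa D/(\kappa+D-1)$ on graphs of depth $D$, but below that threshold the doubly exponential damage returns. Above either threshold the damage is polynomial in the number of edges, the ratio between surfaces, and the attacker's capital.

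To locate these thresholds we determine optimal asymptotic competitive ratios. Write
$$\Phi_\kappa(Z)=\frac{\kappa Z}{\kappa+Z-1},\qquad \Phi_\infty(Z)=Z .$$
Against the fully informed minimax defender, the optimal ratio on any acyclic graph is $\Phi_\kappa(|V|-1)$ if rewards are hidden and $\Phi_\kappa(D)$ if they are observed. Against the best fixed defense in hindsight, it is $\Phi_\kappa(|E|)$. At $\kappa=1$ all three equal the ratio $1$ of [3].

Finally, we consider a CISO who can rank surfaces but cannot measure them. On acyclic graphs, a ranking alone does not improve the optimal ratio. A ranking together with observed rewards brings the ratio against the minimax defender down to at most $\ln|E|+3$, which is optimal in the worst case up to an additive constant.

**Organization.** Section 2 sets up the model, and Section 3 works through examples. Section 4 states the algorithm and theorems. Section 5 compares defenders who hold the same faulty estimates, and Section 6 gives extensions. Sections 7 and 8 discuss earlier work and conclusions. Appendix A proves the upper bounds and Appendix B the lower bounds.

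## 2 Formal Model

We use the model of [3], changing what the defender is told.

**System.** A system is a finite directed multigraph $(V,E)$ with a start vertex $s$, a surface $w(e)>0$ on each edge, and a nonnegative reward on each vertex. The reward at $s$ is zero, and some reward is positive. An *attack* is a nonempty simple path from $s$. Every vertex and edge lies on some attack. We scale the budget to $1$, so an *allocation* is a vector $d\ge0$ with $\sum_e d(e)\le1$. Then
$$\operatorname{payoff}(a)=\sum_{v\in a}\operatorname{reward}(v),\qquad \operatorname{cost}(a,d)=\sum_{e\in a}\frac{d(e)}{w(e)} .$$
Let $m=|E|$. The *depth* $D$ is the largest number of edges in an attack, and the *spread* is $R=\max_e w(e)/\min_e w(e)$.

**Defender Knowledge.** In round $t$ the defender posts an allocation $d_t$ on the edges revealed by earlier attacks. The attacker sees $d_t$ and chooses any attack $a_t$. The defender sees $a_t$ but not its cost. We consider three kinds of report about the revealed part of the system.

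- *Estimates:* a fixed number $\hat w(e)$ for each edge, with $\hat w(e)/\kappa\le w(e)\le\hat w(e)$. The defender knows $\kappa$. The case $\kappa=\infty$ means that no estimates are given.
- *Rewards:* the reward of each vertex.
- *Ranks:* the edges' relative positions in a fixed linear order along which $w$ is nondecreasing.

The setting of [3] is estimates alone, with $\kappa=1$. Our lower bounds hold even if the defender receives the whole graph and its reports in advance and may fund any edge.

**Proactive Security.** Let $\rho$ be the least number for which some allocation $d^\star$ satisfies
$$\operatorname{payoff}(a)\le\rho\operatorname{cost}(a,d^\star)\quad\text{for all attacks }a .$$
This is the return-on-attack (ROA) guaranteed by the *rational proactive defender*, who knows the true system. We call $1/\rho$ the *margin*. It is the ratio of the budget to the least budget that prevents all profitable attacks.

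**Objective.** The *rational benchmark* is the function $g(a)=\operatorname{payoff}(a)/\rho$. The *hindsight benchmark* consists of the functions $g(a)=\operatorname{cost}(a,d)$, one for each allocation $d$. A defender is *$c$-competitive* on a graph if, for all surfaces, rewards and reports, there is a $T_0$ such that
$$\sum_{t\le T}g(a_t)\le c\sum_{t\le T}\operatorname{cost}(a_t,d_t)\tag{1}$$
for all $T\ge T_0$, all attack sequences, and all $g$ in the benchmark. For the rational benchmark, (1) says that the cumulative ROA is at most $c\rho$. For the hindsight benchmark, it bounds the ratio studied in [3]. The *optimal ratio* is the infimum of the achievable $c$.

**Solvency.** When discussing solvency, we assume the largest payoff of an attack is $1$. The attacker starts with capital $K\ge0$, collects its payoffs, and pays its costs. It is bankrupt once its wealth at the end of a round is negative. Its *take* is its total payoff in the rounds before that happens. With margin at least $\lambda>1$, the rational proactive defender limits the take to $K/(\lambda-1)$.

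## 3 Case Studies

The following examples motivate the theorems. In each, all estimates are equal and a single vertex has reward $1$.

**Perimeter Defense.** Suppose parallel edges join $s$ to the target, so that $\rho=\sum_e w(e)$. If the attacker uses edge $e$ with frequency $p_e$, the allocation $d(e)=p_e$ imposes average cost
$$\sum_e p_e^2/w(e)\ge 1/\rho$$
by Cauchy–Schwarz. Here the defender has no need to know the surfaces.

**Defense in Depth.** Suppose the graph is a path of $D$ edges, one of which has a surface $\kappa$ times smaller than the rest. Attacks on the target give no clue which edge this is. Dividing the budget evenly loses a factor of $\Phi_\kappa(D)$.

The defender can instead fund one edge at a time and wait for the attacker to go bankrupt. But a trial is conclusive only if it lasts long enough to drain the profit from all earlier trials, so the trials grow geometrically. With $k$ such paths in parallel there are $D^k$ combinations to try. Theorem 1 shows that no cleverer search avoids doubly exponential damage.

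## 4 Reactive Security with Inexact Surfaces

**Algorithm.** A *$c$-response* assigns an allocation $x(P)$ on the revealed edges to each distribution $P$ over attacks in the revealed graph. It uses only the reports, and it must satisfy
$$\mathbb E_{a\sim P}\,g(a)\le c\;\mathbb E_{a\sim P}\operatorname{cost}(a,x(P))$$
in every system consistent with them. Appendix A constructs the responses we need. Algorithm 1 turns a response into a defender. It is the response-based approachability method of Bernstein and Shimkin [4], adjusted for hidden edges.

Let $\psi(d,a)\in[0,1]^{2m}$ have coordinates $d(e)\mathbf 1[e\in a]$ and $\mathbf 1[e\in a]$ for each $e$. Let $\psi(d,P)$ be its mean under $P$.

> **Algorithm 1** (parameter $0<\theta<1$). Set $\Delta=0$ and $d_1=0$. In each round $t\ge2$:
> 1. On the revealed graph, find a saddle point $(y_t,P_t)$ of $\langle\Delta,\psi(y,P)\rangle$, maximizing over allocations $y$ and minimizing over attack distributions $P$.
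> 2. Post $d_t=(1-\theta)y_t+\theta\cdot(\text{the uniform allocation on revealed edges})$.
> 3. If $a_t$ contains no new edge, add $\psi(x(P_t),P_t)-\psi(y_t,a_t)$ to $\Delta$.

**Theorems.** Our main result concerns the damage done before bankruptcy.

**Theorem 1.** *The attacker's take jumps from polynomial to doubly exponential at a critical margin. Formally, fix $D\ge1$, $1\le\kappa<\infty$ and $\lambda>1$. Consider systems with depth at most $D$, margin at least $\lambda$, and at most $m$ edges. Put $\lambda_c=\kappa$ if the defender receives estimates only, and $\lambda_c=\Phi_\kappa(D)$ if it receives estimates and rewards.*

*(a) If $\lambda<\lambda_c$, there are constants $K,b>0$ with the following property. For all large $m$ and every defender, there are a system of spread at most $\kappa$ and an attacker with capital $K$ whose take is at least $\exp(\exp(bm))$. With estimates only, the graph is a star.*

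*(b) If $\lambda>\lambda_c$, Algorithm 1 limits the take to $O(m^4R^2+K)$.*

*(c) For every $\lambda>1$, a defender who knows $\lambda,m,R,K$ and receives no reports can limit the take to $(K+1)(2mR)^{\exp(O(m))}$.*

*All constants depend only on $D$, $\kappa$ and $\lambda$.*

*Remark.* Part (c) shows that the growth rate in (a) is the worst possible. The estimates-only case of (b) is essentially the theorem of [3] applied to $\hat w$. Part (a) shows that the factor $\kappa$ lost in that application cannot be reduced without doubly exponential damage.

**Theorem 2.** *The optimal ratio depends on the graph through a single number. Formally, for every graph and every $1\le\kappa\le\infty$, the optimal ratio with estimates is*

*(i) $\Phi_\kappa(|V|-1)$ against the rational benchmark, if the graph is acyclic and rewards are not reported, with or without ranks;*

*(ii) $\Phi_\kappa(D)$ against the rational benchmark, if rewards are reported and ranks are not;*

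*(iii) $\Phi_\kappa(m)$ against the hindsight benchmark, with or without rewards and ranks.*

**Theorem 3.** *Ranks and rewards together give a logarithmic ratio. Formally, with both of these reports and no estimates, the optimal ratio against the rational benchmark is at most $\ln m+3$ on every graph. For each $m\ge2$, it is at least $\ln m-4$ on some acyclic graph with at most $m$ edges.*

*Remark.* Algorithm 1 attains each upper bound to within a factor $1/(1-\theta)$ after $36m^4R^2/\theta^2$ rounds. We have not optimized this time, whose dependence on $m$ is worse than in [3], and we make no claim about running time.

**Lower Bounds.** The attacker in Theorem 1(a) knows neither the true surfaces nor any hidden rewards. It succeeds with probability at least $1/2$ on a randomly drawn system, and its net profit is also doubly exponential. It does accept losses in individual rounds, so the theorem says nothing about attackers who always best-respond. The attacker in Theorem 3 maximizes its ROA in every round.

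## 5 Advantages of Reactivity

Our benchmarks know the true surfaces. A proactive defender holding the same estimates as the reactive one can fare much worse.

**Robustness to Estimates.** Take $m\ge2$ parallel edges with estimate $1$, a known reward of $1$, and $\kappa<\infty$. Any fixed allocation gives some edge at most $1/m$. If that edge has surface $1$ and the others have surface $1/\kappa$, attacking it yields ROA at least $m$, while $\rho=1+(m-1)/\kappa$. The ratio is at least $\Phi_\kappa(m)$. By Theorem 2(ii), the optimal reactive ratio is $1$.

**Trusting the Estimates.** On the same graph, the multiplicative update rule of [3] run on $\hat w$ does no better than a fixed allocation. Let the attacker use the edge of surface $1$ with frequency $1/m+\epsilon$ and the others equally often. The rule's allocation converges to that one edge, so the ROA tends to $1/(1/m+\epsilon)$.

## 6 Generalizations

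**Horn Clauses.** All our upper bounds hold in the Horn model of [3]. Edges become clauses, the head of an edge becomes the consequent, and $|V|-1$ becomes the number of propositions. The defender first deletes from each attack any clause whose consequent is already proved. This preserves the payoff and does not raise the cost. The only step that uses paths is inequality (3) below. To obtain it for proofs, replace each shortened clause by a cheapest proof of its consequent. The result is a valid proof of $\ell$-length at most $\ell'(a)$ that proves everything $a$ does.

**Randomized Defenders.** In Theorem 1(a), the distribution over systems and the attack rule do not depend on the defender. Conditioning on a randomized defender's coins therefore gives the same conclusion with probability at least $1/2$.

## 7 Related Work

Barth et al. [3] introduce the model and prove that the ratio tends to $1$ with exact surfaces. Their lower bound concerns the speed of this convergence.

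Aumann and Maschler [1] study repeated games in which only one player knows the payoffs. Two ideas we use come from that theory: the informed player can act without revealing anything, and the uninformed player can use Blackwell approachability [5]. Algorithm 1 and the norm bound in its analysis are due to Bernstein and Shimkin [4]. Even-Dar et al. [10] apply approachability to load balancing, which resembles our perimeter example. Our contributions are the solvency threshold and the evaluation of the resulting one-round problems on attack graphs.

Borrero et al. [7] and Guo et al. [12] study repeated interdiction with feedback about costs or utilities. Balcan et al. [2] and Blum et al. [6] learn from attackers who best-respond. Gan et al. [11] show that a follower can mislead such a learner by imitating another type. Our defender has neither cost feedback nor a promise of best responses.

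The exhaustive search in Theorem 1(c) follows the idea of Mårtensson's universal stabilizer [14]. Chen and Hazan [8] prove an exponential start-up cost for controlling unknown linear systems, a phenomenon similar in spirit to Theorem 1(a). Theorem 3 is a distortion bound in the sense of Procaccia and Rosenschein [15]. Its rule of spending on successive record values is borrowed from one-way trading [9].

## 8 Conclusions

A reactive defender can do without the attack graph and the attacker's rewards, but it is sensitive to errors in the attack surfaces. Within this worst-case model, the results suggest three things to a CISO.

- Budget for measurement error. Below the critical margin, waiting for the attacker to run out of money can be ruinously slow.
- Record what each attack gained. On shallow systems this removes much of the price of a large error.
- If surfaces cannot be measured, rank them, and use the ranking together with the recorded gains.

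We leave open the boundary case $\lambda=\lambda_c$ and the analogue of Theorem 2(i) for simple paths in graphs with cycles.

## A Proofs

We first reduce the repeated game to finding responses. We then construct responses from estimates and from ranks, and finally bound the take.

Write $u_e=1/w(e)$. Every benchmark function $g$ has the form $g(a)=\sum_{e\in a}h_e$ with $h\ge0$. It also satisfies
$$g(a)\le\sum_{e\in a}d^\star(e)\,u_e\quad\text{for all attacks }a,\tag{2}$$
where for the hindsight benchmark $d^\star$ denotes the allocation defining $g$. In particular, $g(a)\le u_{\max}$ and $h_e\le u_{\max}$.

### From Responses to Defenders

**Lemma 4.** *Given a $c$-response with $c\ge1$, Algorithm 1 satisfies (1) with constant $c/(1-\theta)$ for all $T\ge36m^4R^2/\theta^2$.*

*Proof.* Call a round *ordinary* if it reveals no edge. At most $m$ rounds are not ordinary. In an ordinary round, the saddle point property gives
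$$\langle\Delta,\psi(x(P_t),P_t)\rangle\le\langle\Delta,\psi(y_t,P_t)\rangle\le\langle\Delta,\psi(y_t,a_t)\rangle .$$
So the increment has nonpositive inner product with $\Delta$. Its squared norm is at most $2m$, and hence $\|\Delta\|^2\le2mT$ after $T$ rounds.

Let $F$ be the linear functional with coefficients $u_e$ and $-h_e/c$, so that
$$F(\psi(d,a))=\operatorname{cost}(a,d)-g(a)/c .$$
Its norm is at most $u_{\max}\sqrt{2m}$, and $F(\psi(x(P_t),P_t))\ge0$ by the definition of a response. The sum of $F(\psi(y_t,a_t))$ over ordinary rounds is therefore at least $-F(\Delta)\ge-2mu_{\max}\sqrt T$. Each other round contributes at least $-u_{\max}$.

The uniform part of $d_t$ adds at least $\theta u_{\min}/m$ to the cost of each ordinary round. Thus
$$\sum_t\operatorname{cost}(a_t,d_t)\ge\frac{1-\theta}{c}\sum_t g(a_t)-3mu_{\max}\sqrt T+\frac{\theta(T-m)u_{\min}}{m}.$$
For the stated $T$ we have $T-m\ge T/2$, and the last term is at least $3mu_{\max}\sqrt T$. ∎

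### Responses from Estimates

Fix $P$. Let $p_e$ and $p_v$ be the probabilities that $a\sim P$ contains edge $e$ and vertex $v$. We ignore edges with $p_e=0$ and attacks outside the support of $P$. Put
$$\bar g=\mathbb E\,g(a),\qquad X_e=p_eu_e,\qquad \alpha(a)=\sum_{e\in a}d^\star(e)/p_e .$$
Then $\mathbb E\operatorname{cost}(a,x)=\langle x,X\rangle$ and $\mathbb E\,\alpha(a)\le1$. Any allocation is an adequate response when $\bar g=0$, so assume $\bar g>0$.

For finite $\kappa$, the estimates confine $X_e$ to $[L_e,\kappa L_e]$, where $L_e=p_e/\hat w(e)$.

**Lemma 5.** *Let $z\ge0$ have sum $Z\ge1$. There is an allocation $x$, depending only on $z$, $P$ and the estimates, such that*
$$\langle\sigma,X\rangle\le\Phi_\kappa(Z)\,\langle x,X\rangle$$
*for every probability vector $\sigma\le z$ and every $X$ consistent with the estimates.*

*Proof.* For $\kappa=\infty$, take $x=z/Z$. Otherwise, both sides are affine in each of $X$ and $\sigma$, so it suffices to consider the finitely many pairs of vertices of their polytopes. By the minimax theorem, it then suffices to show that every random pair $(X,\sigma)$ satisfies
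$$\mathbb E\langle\sigma,X\rangle\le\Phi_\kappa(Z)\,\mu,\qquad\text{where }\mu=\max_e\mathbb EX_e .$$

For $z_e>0$, put $\xi_e=\sigma_e/z_e\in[0,1]$ and $\pi_e=\mathbb E\,\xi_e$. Then $\mathbb E[\xi_eX_e]\le\kappa L_e\pi_e$ and $\mathbb E[(1-\xi_e)X_e]\ge L_e(1-\pi_e)$. Hence
$$\frac{\mathbb E[\xi_eX_e]}{\mathbb EX_e}\le\varphi(\pi_e),\qquad\text{where }\varphi(\pi)=\frac{\kappa\pi}{\kappa\pi+1-\pi}.$$
The function $\varphi$ is concave, and $\sum_ez_e\pi_e=1$. Jensen's inequality gives
$$\mathbb E\langle\sigma,X\rangle\le\mu\sum_ez_e\varphi(\pi_e)\le\mu Z\varphi(1/Z)=\mu\,\Phi_\kappa(Z).\qquad∎$$

**Lemma 6.** *In each case below, there is a probability vector $\sigma\le z$ with $\bar g\le\langle\sigma,X\rangle$.*

*(i) The benchmark is rational, the graph is acyclic, and $z_e=p_e/p_v$ for each edge $e$ entering $v$.*

*(ii) The benchmark is rational, and $z_e=\mathbb E[\operatorname{payoff}(a)\mathbf 1[e\in a]]/\mathbb E\operatorname{payoff}(a)$.*

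*(iii) The benchmark is either one, and $z_e=1$.*

*Proof.* (i) Give each edge the length $\ell(e)=d^\star(e)u_e$, and let $\delta(v)$ be the distance from $s$ to $v$. For $e$ entering $v$, put $\ell'(e)=\min\{\ell(e),\delta(v)\}$. Call $e$ *shortened* if $\ell'(e)<\ell(e)$. We claim that every attack satisfies
$$\ell'(a)\ge g(a),\qquad\text{and}\qquad\ell'(a)\ge\delta(v)\ \text{ for all }v\in a.\tag{3}$$

To see this, cut $a$ into pieces just before each shortened edge. Replace each shortened edge by a shortest path from $s$ to its head. Since the graph is acyclic, every piece becomes an attack. These attacks have total $\ell$-length $\ell'(a)$, and together they visit every vertex of $a$. This gives the second inequality. Applying (2) to each of them and summing gives the first.

Let $\Lambda=\mathbb E\,\ell'(a)=\sum_ep_e\ell'(e)$. By (3), $\Lambda\ge\bar g$, and $\Lambda\ge p_v\delta(v)\ge p_v\ell'(e)$ whenever $e$ enters $v$. Hence $\sigma_e=p_e\ell'(e)/\Lambda$ is a probability vector with $\sigma\le z$. Moreover,
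$$\sum_e\frac{\sigma_e}{X_e}=\frac1\Lambda\sum_e\frac{\ell'(e)}{u_e}\le\frac1\Lambda .$$
Cauchy–Schwarz now gives $\langle\sigma,X\rangle\ge\Lambda\ge\bar g$.

(ii) Let $e(a)$ be an edge of $a$ that maximizes $X_e$. Put $\sigma_e=\mathbb E[g(a)\mathbf 1[e(a)=e]]/\bar g$. This is a probability vector with $\sigma\le z$. By (2), $g(a)\le\alpha(a)X_{e(a)}$, so
$$\bar g^{\,2}\le\Big(\mathbb E\sqrt{g(a)X_{e(a)}\,\alpha(a)}\Big)^2\le\mathbb E[g(a)X_{e(a)}]\;\mathbb E\,\alpha(a)\le\bar g\,\langle\sigma,X\rangle .$$

(iii) By (2), $\bar g\le\langle d^\star,X\rangle\le\max_eX_e$. Let $\sigma$ be the point mass at a maximizing edge. ∎

*Proof of the upper bounds in Theorem 2.* In each case of Lemma 6, the defender can compute $z$. Its sum is at least $1$, and at most $|V|-1$, $D$ and $m$ respectively. Since $\Phi_\kappa$ is nondecreasing, Lemma 5 supplies the required response. Apply Lemma 4 with $\theta$ arbitrarily small. ∎

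### Responses from Ranks

**Lemma 7.** *With ranks and rewards, there is a $(\ln m+3)$-response for the rational benchmark.*

*Proof.* Put $U_e=u_e/\bar g$ and $\tau(a)=g(a)/\bar g$. The defender knows $\tau$, which is the payoff divided by its mean. We construct $x\ge0$ with
$$\sum_ex_ep_eU_e\ge1\qquad\text{and}\qquad\sum_ex_e\le\ln m+3 .$$
Dividing $x$ by $\ln m+3$ then gives the response.

We take $x=\mathbb E\,x^a$, where $x^a$ is defined as follows. If $\tau(a)=0$, let $x^a=0$. Otherwise write $\tau=\tau(a)$ and $\alpha=\alpha(a)$. Call $e\in a$ *light* if $\tau p_e\le1$, and *heavy* otherwise.

- List the light edges $e_1,\dots,e_k$ by rank, smallest surface first. Put $q_0=0$ and $q_i=\max_{j\le i}p_{e_j}$. Set $x^a(e_i)=\tau(q_i-q_{i-1})/q_i$.
- If there are heavy edges, let $f$ be the first of them by rank, and set $x^a(f)=2/p_f$.

All other entries of $x^a$ are zero.

*Cost.* Let $Y=\sum_i(q_i-q_{i-1})U_{e_i}$. Let $H=U_f$, or $H=0$ if no edge is heavy. Whenever $q_i>q_{i-1}$ we have $q_i=p_{e_i}$, so
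$$\sum_ex^a(e)\,p_eU_e=\tau Y+2H .$$
Because $U_{e_i}$ is nonincreasing in $i$, we have $Y\ge q_jU_{e_j}\ge p_{e_j}U_{e_j}$ for each $j$. Splitting (2) into light and heavy edges therefore gives $\tau\le\alpha Y+H$. It follows that
$$\tau Y+\alpha\ge2\sqrt{\tau\cdot\alpha Y}\ge2\min\{\tau,\alpha Y\}\ge2(\tau-H).$$
Thus $\sum_ex^a(e)p_eU_e\ge2\tau(a)-\alpha(a)$, which also holds when $\tau(a)=0$. The right side has expectation at least $1$.

*Budget.* The heavy edge receives less than $2\tau$. The light edges, if there are any, receive at most
$$\tau\Big(1+\ln\frac{q_k}{q_1}\Big)\le\tau\Big(1+\ln\frac1{\tau p_{e_1}}\Big)\le\tau\ln m+\frac1{m\,p_{e_1}},$$
where we used $1+\ln y\le\ln m+y/m$. Since $\mathbb E\,\tau=1$ and $\mathbb E\sum_{e\in a}1/p_e\le m$, the expected total is at most $\ln m+3$. ∎

The upper bound in Theorem 3 follows from Lemmas 4 and 7.

### Bounding the Take

*Proof of Theorem 1(b).* Lemmas 5 and 6 give a $\lambda_c$-response for the rational benchmark. With rewards, use case (ii). Without them, use case (iii) and $\Phi_\kappa(m)\le\kappa$.

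Choose $\theta$ so that $\nu=\lambda_c/((1-\theta)\lambda)<1$. Suppose the attacker is solvent through round $T$ and has collected total payoff $Q$. If $T<36m^4R^2/\theta^2$, the bound follows from $Q\le T$. Otherwise, Lemma 4 and $\rho\le1/\lambda$ give
$$Q\le\nu\sum_t\operatorname{cost}(a_t,d_t)\le\nu(K+Q),$$
so $Q\le\nu K/(1-\nu)$. ∎

*Proof of Theorem 1(c).* Choose an integer $q$ with $q/(q+2)\ge1/\lambda$. List all allocations on the revealed edges whose entries are multiples of $1/((q+2)m)$. There are at most $2^{(q+3)m}$ of them. One is
$$d(e)=\frac{\lceil qm\,d^\star(e)\rceil+1}{(q+2)m}\ \ge\ \frac{d^\star(e)}\lambda+\frac1{(q+2)m}.$$
An attack of payoff $1$ costs at least $\lambda$ under $d^\star$, so $u_{\max}\ge1$ and $u_{\min}\ge1/R$. Under $d$, every attack on revealed edges therefore loses at least $\epsilon=1/((q+2)mR)$.

The defender works through the list, restarting whenever a new edge appears. An allocation adopted after round $t$ is otherwise held for $\lfloor(K+t)/\epsilon\rfloor+1$ rounds. The attacker's wealth after round $t$ is at most $K+t$, so it cannot survive a complete trial of $d$.

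Hence at most $(m+1)2^{(q+3)m}$ trials begin before bankruptcy. Each multiplies $K+t+1$ by at most $2+1/\epsilon$. The take is at most the number of rounds, which gives the bound. ∎

## B Lower Bounds

### Solvent Attackers

*Proof of Theorem 1(a).* Both of our constructions consist of $k=\Theta(m)$ edge-disjoint attacks, which we call *routes*. Each route has an independent random type, and the reports do not depend on the types.

*The attacker.* Let $\gamma\in(0,1/2]$ be a constant chosen below, and let $L=\lfloor\gamma k\rfloor$. In each round, the attacker excludes the routes it used in the previous $L-1$ rounds. Among the rest, it takes the route with the smallest total allocation, breaking ties by index. This rule has two consequences:

- the chosen route carries total allocation at most $1/((1-\gamma)k)$;
- no route is used more than $\lceil T/L\rceil$ times in $T$ rounds.

Let play continue forever, ignoring bankruptcy. Neither player's moves depend on the types, so the entire sequence $(d_t,a_t)$ is fixed before the types are drawn.

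*The system, with rewards reported.* Take $k=\lfloor m/D\rfloor$ internally disjoint paths of $D$ edges from $s$ to a target of reward $1$. All other rewards are zero, and every estimate is $\kappa/(\lambda k)$. On each path, one uniformly random edge has $u_e=\lambda k$, and the others have $u_e=\lambda k/\kappa$. Allocating $1/k$ to each special edge shows that the margin is at least $\lambda$.

Every edge has $\mathbb E\,u_e=\lambda k/\Phi_\kappa(D)$. The expected profit in each round is therefore at least
$$1-\frac{\lambda}{(1-\gamma)\Phi_\kappa(D)} .$$
Since $\lambda<\Phi_\kappa(D)$, we can choose $\gamma$ to make this positive.

*The system, with rewards hidden.* Take a star with $k=m$ leaves. For a constant $q\in(0,1)$, put $A=\lambda(1+\gamma)qk$, and let every estimate be $\kappa/A$. With probability $q$, a leaf has reward $1$ and its edge has $u_e=A$. Otherwise it has reward $0$ and $u_e=A/\kappa$.

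For large $k$, with probability at least $3/4$ the number of rewarded leaves lies between $1$ and $(1+\gamma)qk$. In that event the largest payoff is $1$, and funding the rewarded leaves equally shows that the margin is at least $\lambda$.

The unconditional expected profit in each round is at least
$$q\left(1-\lambda\,\frac{1+\gamma}{1-\gamma}\Big(q+\frac{1-q}\kappa\Big)\right).$$
Since $\lambda<\kappa$, we can choose $q$ and $\gamma$ to make this positive.

*Profit at a single time.* In both constructions the spread is at most $\kappa$. Each round's profit lies in $[-3\lambda,1]$ and has mean at least $2\beta$, for a constant $\beta>0$. Put $M=4\lambda$.

Let $\Pi(T)$ be the total profit after $T$ rounds, and let $n_i$ count the uses of route $i$ in those rounds. Then $\Pi(T)$ is a sum of independent contributions, one per route. The $i$th lies in an interval of length $Mn_i$, and
$$\sum_in_i^2\le T\lceil T/L\rceil\le\frac{2T^2}{\min\{T,L\}} .$$
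Hoeffding's inequality [13] states that a sum of independent variables with ranges of lengths $r_i$ falls at least $y$ below its mean with probability at most $\exp(-2y^2/\sum_ir_i^2)$. With $\eta=\beta^2/M^2$, it gives
$$\Pr[\Pi(T)<\beta T]\le e^{-\eta\min\{T,L\}}.\tag{4}$$

*Profit at all times.* Choose an integer $T_0\ge2M/\beta$, independent of $m$, with $\sum_{T\ge T_0}e^{-\eta T}\le1/8$. Define
$$T_{j+1}=\lfloor(1+\beta/M)T_j\rfloor\ \ge\ \Big(1+\frac{\beta}{2M}\Big)T_j,\qquad J=\lfloor e^{\eta L}/8\rfloor-1 .$$
Apply (4) at $T_0,\dots,T_J$. The times up to $L$ contribute failure probability at most $1/8$. The later times contribute at most $(J+1)e^{-\eta L}\le1/8$. So with probability at least $1/2$, the system meets the hypotheses of the theorem and $\Pi(T_j)\ge\beta T_j$ for every $j\le J$.

In that event, for $j<J$ and $T_j\le T\le T_{j+1}$,
$$\Pi(T)\ge\beta T_j-M(T_{j+1}-T_j)\ge0 .$$
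Capital $K=MT_0$ covers the first $T_0$ rounds. The attacker is therefore solvent through round $T_J$, and its take is at least
$$\Pi(T_J)\ge\beta\Big(1+\frac\beta{2M}\Big)^{J}=\exp(\exp(\Omega(m))).\qquad∎$$

### Competitive Ratios

*Proof of the lower bounds in Theorem 2.* It suffices to treat finite $\kappa$. A defender can always ignore its estimates, so the case $\kappa=\infty$ follows by taking limits.

In each case we choose edges $f_1,\dots,f_Z$ and a distribution $P$ on attacks that use only these edges. Let $p_i>0$ be the probability of using $f_i$. Set $\hat w(f_i)=p_i$, and set $\hat w=\epsilon$ on all other edges. In system $i$, let $w(f_i)=p_i/\kappa$ and let $w=\hat w$ elsewhere. We will arrange that all $Z$ systems give the same reports, and that system $i$ has a benchmark function $g_i$ with $\mathbb E\,g_i(a)\ge\kappa-o(1)$ as $\epsilon\to0$.

Draw the attacks independently from $P$. Given the past, the expected cost of round $t$ in system $i$ is at most $1+(\kappa-1)d_t(f_i)$. Its average over $i$ is at most
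$$1+(\kappa-1)/Z=\kappa/\Phi_\kappa(Z).$$
Let $c<\Phi_\kappa(Z)$, and take $\epsilon$ small. Comparing expectations shows that for every $T$, some attack sequence violates (1) in some system. One of the $Z$ systems does so for infinitely many $T$, so the defender is not $c$-competitive.

It remains to make the choices. We use the following fact: if only one vertex is rewarded, with reward $1$, and the edge set $C$ separates it from $s$, then $\rho\le\sum_{e\in C}w(e)$. This follows by funding $C$ in proportion to surface.

(i) List the edges of a spanning tree directed away from $s$, parents first. Let $a^i$ be the tree path ending in $f_i$, and take $P(a^i)$ proportional to $(3\kappa)^{-i}$. In system $i$, only the head of $f_i$ is rewarded. Cutting the edges that enter it gives $\rho\le p_i/\kappa+m\epsilon$, so $\mathbb E\,g_i=p_i/\rho\ge\kappa-o(1)$.

The edge $f_i$ lies on $a^j$ only if $j\ge i$. Hence $P(a^i)\le p_i\le\frac32P(a^i)$, and so $p_{i+1}<p_i/\kappa$. For small $\epsilon$, one ranking therefore fits all the systems.

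(ii) Let $f_1,\dots,f_D$ form a longest attack, and let $P$ always choose it. In every system, only its last vertex is rewarded. The edges leaving the set of its first $i$ vertices form a cut that contains no $f_j$ other than $f_i$. So in system $i$ we have $\rho\le1/\kappa+m\epsilon$, as required.

(iii) List all edges in order of the length of a shortest attack ending in them, and let $a^i$ be such an attack for $f_i$. It uses only $f_1,\dots,f_i$. Choose $P$ as in (i), so that one ranking again fits all the systems. Give every vertex other than $s$ reward $1$. Let $g_i$ be the cost in system $i$ under the allocation concentrated on $f_i$. Then $\mathbb E\,g_i=\kappa$. ∎

*Proof of the lower bound in Theorem 3.* Place bundles of $k_1<\dots<k_h$ parallel edges in series, with reward $1$ at the last vertex only. In system $j$, the bundles numbered $j$ and higher have surface $1$ on each edge, and the earlier bundles have surface $1/\epsilon$, where $0<\epsilon<1$. A ranking that puts later bundles first fits every system. Funding bundle $j$ shows that $\rho\le k_j$ in system $j$.

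The attacker crosses each bundle by its least funded edge. If bundle $i$ receives total budget $\mu_i$, the cost of the round in system $j$ satisfies $C_j\le\epsilon+\sum_{i\ge j}\mu_i/k_i$. With $k_0=0$, it follows that
$$\sum_j(k_j-k_{j-1})\,C_j\le\epsilon k_h+\sum_i\mu_i\le\epsilon k_h+1 .$$
Sum (1) over the systems with the same weights, and let $\epsilon\to0$. Every achievable ratio is then at least
$$S=\sum_j\frac{k_j-k_{j-1}}{k_j}=\sum_{y=1}^{k_h}\frac1{\min\{k_j:k_j\ge y\}} .$$

Let $n=\lfloor m/2\rfloor$, and take as bundle sizes the distinct values of $\lfloor n/i^2\rfloor$ for $1\le i\le\sqrt n$. They sum to at most $2n\le m$. For an integer $1\le y\le n$, the choice $i=\lfloor\sqrt{n/y}\rfloor$ gives a size between $y$ and $n/i^2$. Hence
$$S\ge\sum_{y=1}^n\frac{(\sqrt{n/y}-1)^2}{n}=\sum_{y=1}^n\Big(\frac1y-\frac2{\sqrt{ny}}+\frac1n\Big)\ge\ln(n+1)-3\ge\ln m-4.\qquad∎$$
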